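# A Max-Flow Min-Cut Theorem for Calendaring

Claude

*Autonomous unpublished manuscript*

**Abstract–** Transfers with deadlines can be completed only if they pass a counting test: for every cut of the network and every time interval, the data that must cross the cut within the interval has to fit. We determine how far this *cut condition* is from being sufficient, in undirected networks with $n$ nodes and capacities that do not change over time. Transfers may be split over routes and time slots, but are not stored at intermediate nodes. If each transfer has at most $r$ destinations, then $O(\log n\cdot\log(r\log n))$ times the capacity suffices, whatever the horizon and the number of transfers. This is tight for $r\ge\log^2 n$, so the gap for unrestricted transfers is $\Theta(\log^2 n)$. For single-destination transfers the gap lies between $\Omega(\log n)$ and $O(\log n\log\log n)$. The upper bound is attained by SLUICE, an online rule that uses precomputed routes and keeps no plan of the future. We also show that with fixed capacities and paths of at most $h$ hops, intermediate storage is worth a capacity factor of $\Theta(\log h)$ in the worst case. Finally, exact calendaring on three links is already as hard as general linear programming.

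**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]; F.2.2 [Analysis of Algorithms]

**Keywords:** Calendaring; deadlines; flow-cut gap; store-and-forward; oblivious routing

## 1. INTRODUCTION

To calendar a network is to decide when, and along which routes, each large transfer will be sent so that it arrives by its deadline.

Kandula, Menache, Schwartz and Babbula [17] posed this problem for inter-datacenter WANs. Some of their motivating transfers have one destination, such as a dataset moved for analysis. Others have many, such as a search index copied to every serving site. Their system, TEMPUS, repeatedly solves a linear program (LP) with a variable for every request, path and time slot. They ask whether the core problem has a simpler, combinatorial solution.

Such solutions exist when either space or time is absent. On one link, deadlines can be met exactly when no time interval is oversubscribed [14]. In an undirected network without deadlines, demands can be routed when every cut has $O(\log n)$ slack [1, 19, 21]. We seek the common generalization, with three properties:

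1. Feasibility is certified by counting bytes across cuts and intervals.
2. The slack needed does not grow with the planning horizon.
3. The schedule is built online, and each request gets a final answer on arrival.

The two classical results do not simply combine. A transfer needs all the links of its route *in the same slot*, and each link may be free at different times. Grouping requests by window length costs a factor $O(\log n\log T)$ over $T$ slots, which is unbounded even on a fixed network.

Let $\Gamma(n,r)$ be the smallest capacity factor that always suffices under the cut condition, for undirected networks with at most $n$ nodes, fixed capacities, and at most $r<n$ destinations per request. Our main result (Theorems 3 and 4) is

$$\Omega\Big(\log n\cdot\log\big(2+\tfrac{r}{\log n}\big)\Big)\;\le\;\Gamma(n,r)\;\le\;O\big(\log n\cdot\log(r\log n)\big).$$

Thus $\Gamma(n,r)=\Theta(\log n\log r)$ for $r\ge\log^2 n$. For unrestricted replication, the logarithmic losses due to space and time multiply. For $r=1$ they do not: each alone costs $\Omega(\log n)$, yet together they cost $O(\log n\log\log n)$. We do not close this last $\log\log n$ factor.

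The cut condition also binds schedulers that know the future and store data at relays. Our online rule, SLUICE, is therefore within the stated factor of all of them.

Two further results complete the picture. With fixed capacities and paths of at most $h$ hops, even in directed networks, the worst-case benefit of storage is $\Theta(\log h)$ (Theorem 2). And an exact solution cannot be much simpler than an LP solver: general linear programming reduces, with nearly linear overhead, to calendaring on any tree with at least three unit-capacity links (Theorem 5).

## 2. CALENDARING MODEL

### 2.1 Requests, Schedules and Cuts

**Network.** $G=(V,E)$ is a connected undirected graph with $n$ nodes and $m$ links. Link $e$ carries $c_e>0$ units per slot. For $S\subseteq V$, let $\mathrm{cap}(S)$ be the total capacity of the links leaving $S$. Requests begin and end in a known set of $k\ge2$ nodes, called *sites*.

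**Requests.** Request $i$ has a demand $D_i$, a window $W_i$ of consecutive slots, and a set $R_i$ of sites consisting of a source and at most $r$ destinations. It is *unicast* if it has one destination. It is announced no later than the start of its window. High-priority traffic is modeled by windows of one slot.

**Schedules.** A *direct schedule* sends an amount $f_{i,P,t}\ge0$ of request $i$ in slot $t\in W_i$ along a tree $P$ that connects $R_i$. These amounts must add up to $D_i$. The schedule has *congestion* at most $\lambda$ if each link $e$ carries at most $\lambda c_e$ in each slot. It is *feasible* if its congestion is at most 1. For unicast requests, this is the LP of [17] with all demands met in full.

In a *store-and-forward* schedule, each unit of a unicast request crosses the links of its path in order. It may do so in different slots of its window.

**The cut condition.** A set $S$ *separates* request $i$ if it contains some, but not all, of $R_i$. Every feasible schedule, with or without storage, requires

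$$\sum_{i:\ S\text{ separates }i,\ W_i\subseteq I} D_i\;\le\;|I|\cdot\mathrm{cap}(S)\qquad\text{for all }S\subseteq V\text{ and all intervals }I.\tag{1}$$

$\Gamma(n,r)$ is the supremum, over instances satisfying (1), of the least congestion of a direct schedule.

Fixed capacities are essential here. If two links in series are available only in alternate slots, each has ample capacity over a long interval, yet nothing can be sent directly.

### 2.2 Why Deadlines Are Different

On a path without deadlines, the cut condition is exact. The following example shows that deadlines change this.

Take a path with $h=2^J$ unit-capacity links, numbered $1,\dots,h$, and slots $1,\dots,h$. A *dyadic* interval has the form $\{a2^j+1,\dots,(a+1)2^j\}$. For each dyadic $I\subseteq[1,h]$, create a request with window $I$ that crosses the links of $I$ in decreasing order. Its demand is $1$ if $|I|=1$, and $|I|/2$ otherwise.

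| | slot 1 | slot 2 | slot 3 | slot 4 |
|---|---|---|---|---|
| link 1 | {1} | [1,2] | [1,4] | [1,4] |
| link 2 | [1,2] | {2} | [1,4] | [1,4] |
| link 3 | [1,4] | [1,4] | {3} | [3,4] |
| link 4 | [1,4] | [1,4] | [3,4] | {4} |

**Figure 1: A store-and-forward schedule for $h=4$. Each entry names the request that uses the link in that slot.**

**With storage.** A request with $|I|\ge2$ crosses the higher-numbered half of its links at rate 1 during the first half of its window. The data waits at the midpoint, and crosses the other links during the second half. Link $e$ in slot $t$ is then used only by the smallest dyadic interval containing both $e$ and $t$. The schedule is feasible, so (1) holds.

**Without storage.** Every unit sent in slot $t$ crosses link $t$ in that slot. The total demand is $h+Jh/2$, and there are $h$ slots. Hence every direct schedule has congestion

$$\lambda\;\ge\;1+\tfrac12\log_2 h.\tag{2}$$

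## 3. OVERVIEW OF SLUICE

**Time.** Suppose first that routes are fixed. Each request offers its average rate throughout its window, and pauses whenever the rates offered by shorter requests overload one of its links. The interval condition implies that a link is overloaded by a factor $\kappa$ for only an $e^{-\Omega(\kappa)}$ fraction of the window. A request with $h$ links can therefore use a threshold $\kappa=O(\log h)$ and still be active half of the time.

**Space.** We replace the network by a mixture of trees, as Räcke [22] does. Each tree edge stands for a cut of $G$, so (1) gives exactly the interval condition for that edge. Mapping the trees back into $G$ costs a factor $O(\log k)$.

**Takeaways.** Requests watch the tree edges of their routes instead of the physical links. The trees can be chosen with depth $O(\log k)$, so a request watches only $O(r\log k)$ resources, however long its physical route is. Time then costs a factor $O(\log(r\log k))$.

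## 4. DESIGN OF SLUICE

We first treat fixed routes (§4.1), and then general networks (§4.2).

### 4.1 Fixed Routes

Consider abstract resources $f$ with capacities $C_f>0$. Request $i$ uses a set $F_i$ of at most $h$ resources simultaneously. Assume that

$$\sum_{i:\ f\in F_i,\ W_i\subseteq I}D_i\;\le\;|I|\cdot C_f\qquad\text{for all }f\text{ and all intervals }I.\tag{3}$$

#### 4.1.1 The gate rule

Order the requests by window length, breaking ties by arrival. Write $j\preceq i$ if $j$ equals $i$ or precedes it. Define

$$L_{i,f}(t)=\frac1{C_f}\sum_{j\preceq i:\ f\in F_j,\ t\in W_j}\frac{D_j}{|W_j|},\qquad \kappa=6\ln(4h).$$

> In slot $t$, for each request $i$ with $t\in W_i$:
> - Call $i$ *open* if $L_{i,f}(t)\le\kappa$ for all $f\in F_i$.
> - If $i$ is open, send $2D_i/|W_i|$ units, or whatever remains if that is less.

**Figure 2: The gate rule.**

The sum $L_{i,f}(t)$ includes requests that are closed or already finished. It involves only windows containing $t$, so the rule is online.

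#### 4.1.2 Analysis

**Theorem 1.** *Under (3), the gate rule completes every request within its window. It places at most $12\ln(4h)\,C_f$ units on resource $f$ in any slot.*

*Proof.* Fix $f$ and $t$, and let $i$ be the last open request in the order that uses $f$. The load on $f$ is at most $2C_fL_{i,f}(t)\le2\kappa C_f$.

It remains to show that each request $i$ is open for at least half of its window. Fix $f\in F_i$, consider only requests that use $f$, and put $\delta_j=D_j/(C_f|W_j|)$. For any request $a$, the windows of the requests $j\preceq a$ that meet $W_a$ all lie in one interval of length at most $3|W_a|$. By (3),

$$\sum_{j\preceq a:\ W_j\cap W_a\ne\emptyset}\delta_j|W_j|\;\le\;3|W_a|.\tag{4}$$

Expand the $p$-th power of $L_{i,f}(t)$ and sort the factors of each term. This gives

$$\sum_{t\in W_i}L_{i,f}(t)^p\;\le\;p!\sum_{i\succeq j_1\succeq\dots\succeq j_p}\delta_{j_1}\cdots\delta_{j_p}\,\big|W_i\cap W_{j_1}\cap\dots\cap W_{j_p}\big|.$$

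In a nonzero term, each window meets the previous one, and the intersection has size at most $|W_{j_p}|$. Apply (4) to the sum over $j_p$, then to the sum over $j_{p-1}$, and so on. The right side is at most $p!\,3^p|W_i|$. Summing the exponential series,

$$\sum_{t\in W_i}e^{L_{i,f}(t)/6}\;\le\;|W_i|\sum_{p\ge0}2^{-p}=2|W_i|.$$

So $L_{i,f}(t)>\kappa$ in at most $2e^{-\kappa/6}|W_i|=|W_i|/(2h)$ slots. A union bound over $F_i$ completes the proof. ∎

This already determines the value of storage.

**Theorem 2.** *Consider unicast requests in a directed or undirected network with fixed capacities, where each request has a set of admissible simple paths of at most $h$ links. If a feasible store-and-forward schedule exists, then a direct schedule with congestion at most $12\ln(4h)$ exists. Congestion $1+\frac12\lfloor\log_2h\rfloor$ can be necessary, even on a path and even if each request is stored at only one node.*

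*Proof.* Split each request into one request per path, with demand equal to the amount that the store-and-forward schedule sends on that path. This amount crosses every link of the path within the window. So (3) holds with links as resources, and Theorem 1 applies. The lower bound is (2). ∎

### 4.2 General Networks

#### 4.2.1 Backbones

A *tunnel* is a pair $(S,P)$, where $S\subseteq V$ and $P$ is a path of $G$. Put $h_0=\lceil\log_2(4k(k+1))\rceil$ and $H_k=\sum_{p\le k}1/p$.

A *backbone* $B$ is a list of tunnels with the following property. For every set $R$ of two or more sites, at most $|R|h_0$ tunnels have a set that separates $R$, and their paths form a connected subgraph containing $R$. Define

$$\mathrm{load}_B(e)=\sum_{(S,P)\in B:\ e\in P}\mathrm{cap}(S).$$

The next lemma uses the random decomposition of [4, 9], with centers restricted to sites as in [8]. The depth bound is Cohen's record-counting argument [6].

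**Lemma 1.** *For any link lengths $y_e>0$, one can find in expected polynomial time a backbone with*

$$\sum_e y_e\,\mathrm{load}_B(e)\le48H_k\sum_e y_ec_e.\tag{5}$$

*Proof.* Measure distances by $y$. Choose a uniformly random order of the sites and, independently, a uniform $\beta\in[1,2)$. For a node $v$ and an integer $i$, let $z_i(v)$ be the first site in the order within distance $\beta2^i$ of $v$. Set $z_i(v)=\bot$ if there is none.

For a site $u$, define the level-$i$ cluster

$$S_i(u)=\{v\in V:\ z_j(v)=z_j(u)\text{ for all }j\ge i\},$$

with *center* $z_i(u)$. Distinct clusters of one level are disjoint. For large $i$, the only cluster is $V$. For small $i$, we have $S_i(u)=\{u\}$ with center $u$. Between two such levels, the clusters form a rooted tree whose leaves are the sites.

Whenever a level-$i$ cluster $S$ and its parent have different centers, create a tunnel $(S,P)$, where $P$ is a shortest path between the two centers. Its length is at most $\beta2^i+\beta2^{i+1}\le6\cdot2^i$.

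*Connectivity.* The clusters that separate $R$ correspond to the edges of the smallest subtree spanning $R$. Map each cluster to its center. Map each edge of the subtree to its tunnel's path, or to a single node if the two centers agree. The image is connected and contains $R$.

*Depth.* Fix a site $u$ and list the sites by distance from $u$. Call a site a *record* if, in the random order, it precedes all earlier sites of the list. Every $z_i(u)$ is a record. As $i$ grows, $z_i(u)$ only moves earlier in the random order. So the number of tunnels above $u$ is at most the number $Q$ of records.

The $p$-th site is a record with probability $1/p$, and these events are independent. Hence $\mathbb E\,2^Q=\prod_{p\le k}(1+1/p)=k+1$, and $\Pr[Q>h_0]\le1/(4k)$. With probability at least $3/4$, every site has at most $h_0$ tunnels above it. In that case we have a backbone.

*Cost.* Fix a link $e=uv$. It leaves at most two clusters of level $i$, and it leaves one only if $z_j(u)\neq z_j(v)$ for some $j\ge i$. Since $\sum_{i\le j}12\cdot2^i\le24\cdot2^j$,

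$$\sum_ey_e\,\mathrm{load}_B(e)=\sum_{(S,P)}\mathrm{cap}(S)\,y(P)\le24\sum_{e=uv}c_e\sum_j2^j\,\mathbf 1[z_j(u)\ne z_j(v)].$$

List the sites as $s_1,\dots,s_k$ by distance from $\{u,v\}$. Suppose $z_j(u)\ne z_j(v)$, and let $s_p$ be the earlier of the two in the random order, with $\bot$ counted last. Then $s_p$ precedes $s_1,\dots,s_{p-1}$, which has probability $1/p$. Also, $\beta2^j$ lies between the distances from $s_p$ to $u$ and to $v$, an interval of length at most $y_e$.

The radius $\beta2^j$ has density $2^{-j}$ on $[2^j,2^{j+1})$, and these ranges are disjoint. Therefore $\sum_j2^j\Pr[z_j(u)\ne z_j(v)]\le H_ky_e$. By Markov's inequality, (5) holds with probability at least $1/2$.

A trial meets both the depth bound and (5) with probability at least $1/4$. Both can be checked, so we repeat until they hold. ∎

**Lemma 2.** *One can find, in expected polynomial time, backbones $B_j$ and weights $w_j\ge0$ summing to 1 such that $\sum_jw_j\,\mathrm{load}_{B_j}(e)\le96H_k\,c_e$ for every link $e$.*

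*Proof.* We use multiplicative weights, as in [22, 25]. Put $A=48H_k$, and start with $x_e=0$ for all $e$. In each round:

1. Apply Lemma 1 with $y_e=2^{x_e}/c_e$ to obtain $B$.
2. Give $B$ the weight $w=1/\max_e(\mathrm{load}_B(e)/c_e)$.
3. Add $w\,\mathrm{load}_B(e)/c_e$ to each $x_e$.

Stop once the total weight $W$ is at least $\log_2(2m)$.

Since $2^a\le1+a$ on $[0,1]$, inequality (5) shows that a round multiplies $\sum_e2^{x_e}$ by at most $1+Aw$. Thus $x_e\le\log_2m+AW\log_2\mathrm e$ at all times. At the end, $x_e/W\le1+1.45A\le2A$, so dividing the weights by $W$ gives the claim. Each round raises some $x_e$ by 1, so there are $O(m\log m\log k)$ rounds. ∎

#### 4.2.2 The algorithm

> **Setup.** Compute the backbones $B_j$ and weights $w_j$ of Lemma 2.
>
> **When a request arrives.** Test (1) for the accepted requests together with the new one, using only the sets $S$ that occur in tunnels. Accept if the test passes. Otherwise reject, and report the violated pair $(S,I)$.
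>
> **In each slot.** Evaluate the gate rule separately in each backbone, with $h=(r+1)h_0$. The resources are the tunnels, and $(S,P)$ has capacity $\mathrm{cap}(S)$. A request uses the tunnels whose sets separate it. If the rule for $B_j$ sends $x$ units of a request, send $w_jx$ units along a spanning tree of the union of those tunnels' paths.

**Figure 3: SLUICE.**

The admission test takes polynomial time, since only intervals whose endpoints are endpoints of windows need checking.

#### 4.2.3 Analysis

**Theorem 3.** *Consider an undirected network with fixed capacities and $k$ sites, and requests with at most $r$ destinations. SLUICE completes every accepted request within its window, by a direct schedule with congestion at most*

$$1152\,H_k\ln\big(4(r+1)h_0\big)=O\big(\log k\cdot\log(r\log k)\big).$$

*It rejects a request only if that request and those already accepted violate (1). In particular, it accepts every request of an instance that satisfies (1).*

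*Proof.* The admission test is exactly condition (3) for every backbone. Each request uses at most $h$ tunnels per backbone. By Theorem 1, backbone $B_j$ delivers $w_jD_i$ units of request $i$ in time, and these amounts sum to $D_i$.

In any slot, the rule for $B_j$ places at most $12\ln(4h)\,\mathrm{cap}(S)$ units on tunnel $(S,P)$. Hence link $e$ carries at most

$$12\ln(4h)\sum_jw_j\,\mathrm{load}_{B_j}(e)\le1152\,H_k\ln(4h)\,c_e.$$

The statement about rejections is immediate from the test. ∎

## 5. LIMITS OF CALENDARING

### 5.1 A Matching Lower Bound

**Theorem 4.** *For all sufficiently large $n$ and all $1\le r<n$,*

$$\Gamma(n,r)=\Omega\big(\log n\cdot\log(2+r/\log n)\big).$$

We replace each link of the example in §2.2 by a gadget that has a logarithmic gap of its own.

*Proof.* There is a constant $\phi>0$ such that, for every large even $N$, some 3-regular graph $M$ on $N$ nodes has at least $\phi|S|$ edges leaving every set $S$ with $|S|\le N/2$ [3]. Choose an even $N\in[\sqrt n/2,\sqrt n]$, and put $\ell=\lfloor\frac14\log_2N\rfloor$.

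If $r<\ell$, the claim follows from (2). Otherwise, let $T=2^J$ be the largest power of two not exceeding $\min(r/\ell,\sqrt n/2)$.

*The instance.* Take copies $M_1,\dots,M_T$ of $M$, with capacity $1/\phi$ on each edge. Join a hub to every other node by a *spoke* of capacity $2/\ell$. The network has $TN+1\le n$ nodes.

For each dyadic $I\subseteq[1,T]$ and each $\ell$-tuple $U$ of nodes of $M$, create a request from the hub with window $I$. Its destinations are the copies of $U$ in all $M_g$ with $g\in I$, so there are at most $T\ell\le r$ of them. Its demand is

$$\frac{|I|}{2}\cdot\frac{N}{\ell}\cdot N^{-\ell}.$$

*The cut condition holds.* We may assume that $S$ omits the hub. Write $S_g=S\cap M_g$. The fraction of tuples that meet $S_g$ is at most $\min(1,\ell|S_g|/N)$.

Fix an interval $K$. The dyadic intervals that contain $g$ and lie inside $K$ have total length at most $2|K|$. So the left side of (1) for $(S,K)$ is at most

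$$|K|\sum_g\min(N/\ell,\ |S_g|).$$

If $|S_g|\le N/2$, the edges of $M_g$ contribute at least $|S_g|$ to $\mathrm{cap}(S)$. Otherwise its spokes contribute at least $N/\ell$. This proves (1).

*Every direct schedule is congested.* In slot $t$, give length 1 to the edges of $M_t$, length $\ell$ to its spokes, and length 0 to all other links. Charge each unit of data the length of the tree it uses. A schedule with congestion $\lambda$ pays at most

$$\lambda T\Big(\frac{3N}{2\phi}+2N\Big).$$

Call an entry of $U$ *isolated* if all other entries are at distance at least $2\ell$ from it in $M$. A ball of radius $2\ell-1$ in $M$ has at most $2\cdot4^\ell\le2\sqrt N$ nodes. So an entry of a random tuple is isolated with probability at least $1-2\ell/\sqrt N\ge1/2$.

Consider a unit of request $(I,U)$ sent in slot $t\in I$. Its tree joins the hub to the copy of $U$ in $M_t$. View links as segments of the given lengths. The open balls of radius $\ell$ around the isolated entries are disjoint, and none contains the hub. The tree therefore has length at least $\ell$ inside each ball. Averaged over $U$, a unit pays at least $\ell^2/2$.

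The dyadic intervals have total length $(J+1)T$, so the schedule pays at least $(J+1)TN\ell/4$. Hence

$$\lambda\ge\frac{(J+1)\ell}{6/\phi+8}.$$

Finally, $\ell=\Theta(\log n)$, and $J+1=\Omega(\log(2+r/\log n))$ because $r<n$. ∎

### 5.2 Exact Calendaring

Exact calendaring on one link is solved by earliest deadline first. We show that three links can encode any LP. The box constraint below can be arranged by scaling whenever a bound on the solution is known, and this changes only $b$.

**Theorem 5.** *Fix a tree with at least three links, all of capacity 1. Consider a system $Ax\ge b$, $x\in[-1,1]^d$, where $b$ is rational and $A$ has $N\ge2$ nonzero entries, all integers of magnitude at most $U$, and no zero row or column. With $O(N\log N\log(NU))$ arithmetic operations, one can construct at most that many unicast requests that have a feasible direct schedule if and only if the system has a solution.*

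*Proof.* We may assume $|b_i|\le NU$, since any other row is redundant or unsatisfiable. We pass through an intermediate problem.

A *stack system* has unknowns $X_t,Y_t$ for $t=0,\dots,T$, and we write $Z_t=X_t+Y_t$. It has two kinds of constraints:

- A *pin* fixes some $X_t$ or $Y_t$ to a constant in $[-\frac18,\frac18]$. Both sequences are pinned to 0 at times $0$ and $T$.
- An *arc* $(a,b)$ of type $P\in\{X,Y,Z\}$, with $a<b$, requires $P_b\le P_a$. For arcs of one type, the intervals $(a,b]$ are distinct, and any two are nested or disjoint.

A solution is *small* if all $|X_t|$ and $|Y_t|$ are at most $\frac18$.

*Step 1: from a stack system to requests.* The tree has a link $e_Z$ adjacent to two other links, $e_X$ and $e_Y$. Let route $X$ be $\{e_Z,e_X\}$ and route $Y$ be $\{e_Z,e_Y\}$. Create the following requests.

- For consecutive pins $X_a=p$ and $X_b=p'$, create a request on route $X$ with window $(a,b]$ and demand $(b-a)/4+p'-p\ge0$. Do the same for $Y$.
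- For each arc $(a,b)$ of type $P$, create a request on the single link $e_P$ with window $(a,b]$. Its demand is $\theta_P$ times the number of slots of $(a,b]$ that lie in no smaller arc of type $P$. Here $\theta_X=\theta_Y=\frac34$ and $\theta_Z=\frac12$.

The single-link requests on $e_P$ whose windows lie within an arc $(a,b)$ of type $P$ have total demand $\theta_P(b-a)$.

Given a feasible schedule, let $X_t$ be the traffic on route $X$ in slots $1,\dots,t$, minus $t/4$. Define $Y_t$ likewise. The pins then hold. For an arc of type $P$, the capacity of $e_P$ over $(a,b]$ gives

$$(1-\theta_P)(b-a)+P_b-P_a+\theta_P(b-a)\le b-a,$$

which is the arc's constraint.

Conversely, take a small solution. In slot $t$, send $\frac14+X_t-X_{t-1}\in[0,\frac12]$ units on route $X$, and similarly on route $Y$. This serves the two-link requests within capacity. Each arc of type $P$ is left with at least $\theta_P(b-a)$ spare capacity on $e_P$. So the single-link requests can be served from the innermost arcs outward.

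*Step 2: from the LP to a stack system.* Keep three stacks, named $X$, $Y$ and $Z$, whose items are time points. An item $a$ on stack $P$ has *value* $P_a$. Popping it at time $b$ creates the arc $(a,b)$ of type $P$. The last-in, first-out order makes arcs of one type nested or disjoint.

Each operation below uses a new time point $t$, and pops before it pushes.

- *Input.* At an extra new point just before $t$, pin $X=Y=0$ and push that point on $Z$. Pop it at $t$, so that $X_t+Y_t\le0$. Push $t$ on both $X$ and $Y$.
- *Move or copy.* Pin $Y_t=0$, so that $Z_t=X_t$. Pop from $X$ or $Z$, and push $t$ once or twice on either of them. Pinning $X_t=0$ instead does the same for $Y$ and $Z$.
- *Add.* Pop from $X$ and from $Y$, and push $t$ on $Z$.
- *Test against $c$.* Pin $X_t=c$ and pop from $X$.

A moved or copied value is at most the original. The result of an addition is at most the sum of its operands. Equality can be achieved in both cases. A test forces the popped value to be at least $c$.

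Put $\varepsilon=1/(8NU)$. Use one Input per variable, obtaining values $p_j,q_j$ with $p_j+q_j\le0$. By copying and adding, test that $p_j\ge-\varepsilon$, that $q_j\ge-\varepsilon$, and that

$$\sum_{j:A_{ij}>0}A_{ij}\,p_j+\sum_{j:A_{ij}<0}|A_{ij}|\,q_j\;\ge\;\varepsilon b_i\qquad\text{for every row }i.$$

Compute the products by doubling and adding, and the sums by binary trees. This takes $O(\log(NU))$ layers of $O(N)$ items. Between layers, the items can be put in any order with $O(N\log N)$ moves, by binary radix sort with the other two stacks as buckets. Thus $T=O(N\log N\log(NU))$.

If the stack system has a solution, every tested value is at most the linear form it represents, so all the tested inequalities hold. Since $q_j\le-p_j$, the vector $x=p/\varepsilon$ solves the original system.

Conversely, given a solution $x$, take $p=\varepsilon x$ and $q=-\varepsilon x$. Use equality in every move, copy and addition, and set unconstrained unknowns to 0. All values have magnitude at most $\varepsilon NU=\frac18$, so this is a small solution. Step 1 completes the proof. ∎

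## 6. RELATED WORK

**Inter-datacenter transfers.** TEMPUS [17] and Amoeba [26] plan transfers with deadlines, and evaluate the quality of their online schedules experimentally. NetStitcher [18] uses storage to exploit spare capacity that varies over time. Theorem 2 shows that differing deadlines make storage valuable even when capacities are constant. For flows with transit times and one common horizon, storage improves the completion time by a factor of at most 2 [10], and this is tight [12].

**Flow-cut gaps.** The static $\Theta(\log n)$ gap is due to [1, 19, 21]. The single-link interval condition is Horn's [14]. Lemmas 1 and 2 assemble known tools: Räcke's tree mixtures [22], the decompositions of [4, 9], their terminal version [8], and least-element lists [6]. We included the proofs because we need the depth bound and the congestion bound together. We know of no earlier flow-cut bound for arbitrary windows that is polylogarithmic in $n$ and independent of the horizon.

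**Deadline scheduling.** The gate rule combines the average rates of Yao, Demers and Shenker [24] with deadline-monotonic priorities [20]. The moment calculation in Theorem 1 is the classical exponential integrability argument for Carleson measures, a form of the John–Nirenberg inequality [11, 16]. For one link, Bansal, Kimbrel and Pruhs [2] give the optimal deterministic online capacity factor, $\mathrm e$. Resource augmentation has also been studied for response-time objectives, on a switch [13] and under general packing constraints [23]. Those results compare with an optimal schedule, whereas we compare with the cut bound.

**Hardness.** Itai [15] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [7] made the reduction nearly linear. In those reductions the graph grows with the LP. In Theorem 5 the graph is fixed, and time supplies the wiring. The three stacks play the role of a three-page book embedding [5].

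## 7. CONCLUDING REMARKS

In an undirected network with fixed capacities, counting bytes across cuts and intervals decides calendaring up to a factor that does not depend on the horizon. The factor is $\Theta(\log n\log r)$ for $r\ge\log^2n$ destinations, and a simple online rule attains it. Exact answers require the full power of linear programming, even on three links.

These are worst-case results. Our constants are large, and we make no claim that SLUICE outperforms LP-based planners on production traffic. The main open question concerns unicast transfers: we conjecture that $\Gamma(n,1)=\Theta(\log n)$, but have proved the upper bound only with an additional $\log\log n$ factor.
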